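# Extracting Two-layer Neural Networks in Time Polylogarithmic in the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a two-layer ReLU network can be copied from black-box evaluations at a cost that is polylogarithmic in its width. For an arbitrary network of width $m$ and path norm one on $\mathbb R^d$, $O(d^2\varepsilon^{-2}\log^2(md/\varepsilon))$ nonadaptive evaluations yield a two-layer network whose error is at most $\varepsilon\sqrt{1+|x|^2}$ at every $x$. Earlier extraction algorithms are polynomial in $m$, and they assume either Gaussian inputs or weights in general position. Our evaluations need about $2\log_2m$ correct bits, and the constant $2$ is sharp: in high dimension, any smaller constant forces $m^{\Omega(1)}$ evaluations. Under the learning with errors assumption, $\Omega(\log m)$ bits remain necessary even if accuracy is only required on a distribution that the learner can sample.

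## 1. Introduction

A basic problem in the theory of neural networks is to determine the cost of reconstructing a network from its input-output behavior. A comparison with numerical summation is helpful here. A sum of $m$ terms can be computed term by term, at a cost proportional to $m$. It can also be estimated by sampling, at a cost that depends only on the total size of the terms. For a two-layer network of width $m$ and path norm $B$, the corresponding costs would be

$$\operatorname{poly}(d,m,B/\varepsilon)\qquad\text{and}\qquad\operatorname{poly}(d,\log m,B/\varepsilon).$$

The known extraction algorithms [7, 8, 18] are of the first kind, since they locate the neurons one by one. Approximation theory suggests that this is wasteful. Sampling $O(B^2/\varepsilon^2)$ neurons in proportion to their weights gives a small network with error $\varepsilon$ and controlled path norm [3, 11]. However, this requires knowing the weights. A black box reveals only signed sums, in which neurons may cluster and cancel at every scale. To our knowledge, it has been open whether a cost of the second kind is attainable.

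In this paper we settle this question. The answer depends on the number of digits that the black box returns. Our contributions are the following.

- We give an algorithm of the second kind. It is nonadaptive, makes no assumption on the positions of the neurons, and outputs a two-layer network that is accurate on all of $\mathbb R^d$. Its error decays at the Monte Carlo rate, up to a logarithm.
- We determine the precision that is needed. The critical error level is $m^{-2}$, up to factors polynomial in $d$, $\log m$ and $1/\varepsilon$.
- We show that, under a standard cryptographic assumption, samples from the input distribution cannot replace high precision.

## 2. Related work

Existing results either use queries and pay for the width, or avoid the width and pay exponentially for the accuracy. We review the two groups in turn.

### 2.1 Extraction from queries

Many extraction methods restrict the network to a line, find the breakpoints, and read off a neuron from each jump of the gradient [5, 7, 8, 18]. We also use gradient jumps, but we never search for breakpoints.

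Milli et al. [18] assume linearly independent weights. Daniely and Granot [8] weaken this to general position. Chen, Klivans and Meka [7] handle arbitrary networks, with the error measured under the Gaussian distribution. Diakonikolas et al. [10] allow arbitrary labels under the Gaussian distribution, at a cost exponential in $1/\varepsilon$. Table 1 compares these results with ours.

| | weights | guarantee | time |
|---|---|---|---|
| [8] | general position | exact | $\operatorname{poly}(d,m)$ |
| [7] | arbitrary | Gaussian $L^2$ | $\operatorname{poly}(d,m,1/\varepsilon)$ |
| [10] | arbitrary | Gaussian $L^2$, agnostic | $\operatorname{poly}(d)\,2^{\operatorname{poly}(m/\varepsilon)}$ |
| this paper | arbitrary | uniform | $\operatorname{poly}(d,\log m,1/\varepsilon)$ |

*Table 1. Query algorithms for two-layer networks with normalized weights.*

### 2.2 Width-independent bounds and hardness

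The population risk of a regularized two-layer network can be bounded independently of its width [11], but such bounds do not come with an efficient algorithm. Kernel methods give algorithms whose cost is exponential in $B/\varepsilon$ [13]. From Gaussian samples, networks with positive output weights can be learned in polynomial time [9], while general networks are cryptographically hard to learn [16].

Uniform recovery from point values suffers from the curse of dimensionality for the Fourier-analytic Barron class [23] and for deeper networks [4]. Cryptographic hardness with queries is known for Boolean classes [2] and for deeper real-valued networks [6]. We know of no such result for real-valued networks with one hidden layer.

Our estimator is a multilevel Monte Carlo method in the sense of [12, 14]. Its variance is controlled by a transversality estimate of the type used in projection theorems [15]. The cryptographic construction combines positive definite periodic functions on lattices [1] with the tag technique for chosen-ciphertext security [19, 21].

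## 3. Preliminaries

Let $d,m\ge2$, $\sigma(t)=\max\{t,0\}$ and $\bar x=(x,1)$. We write $|\cdot|$ for the Euclidean norm and $\mathbb S^d$ for the unit sphere of $\mathbb R^{d+1}$. A two-layer network of width $m$ is a function

$$f(x)=\sum_{j=1}^ma_j\sigma(v_j\cdot\bar x),\qquad v_j=(w_j,b_j)\in\mathbb S^d,$$

and its path norm is $\sum_j|a_j|$. Let $\mathcal N_m$ be the set of such networks with path norm at most one. Other values of the norm follow by scaling. Errors are measured by

$$\|f\|=\sup_{x\in\mathbb R^d}|f(x)|/|\bar x|.$$

For a positively homogeneous function on $\mathbb R^{d+1}$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are its norms on $\mathbb S^d$ under the uniform probability measure. The notation $X\lesssim Y$ hides an absolute constant. In the upper bound, real arithmetic and random draws have unit cost.

**Definition 3.1.** An *$\eta$-oracle* for $f$ answers each query $x\in\mathbb R^d$ with a number within $\eta|\bar x|$ of $f(x)$. The errors may be adversarial.

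Since $|f(x)|\le|\bar x|$ on $\mathcal N_m$, this amounts to $\log_2(1/\eta)$ correct bits.

### 3.1 Restriction to a random circle

Fix $f\in\mathcal N_m$. Put $a_0=\sum_{j\ge1}a_jb_j$, $v_0=(0,\dots,0,-1)$ and $\bar w=\sum_{j\ge1}a_jw_j$. For $z=(x,t)\in\mathbb R^{d+1}$ define $F(z)=\sum_{j=0}^ma_j\sigma(v_j\cdot z)$. Then $\sum_{j=0}^m|a_j|\le2$, and

$$F(x,t)=tf(x/t)\quad(t>0),\qquad F(z)-F(-z)=\bar w\cdot x.\tag{3.1}$$

Let $g_1,g_2$ be independent standard Gaussian vectors in $\mathbb R^{d+1}$, and let $z(\theta)=g_1\cos\theta+g_2\sin\theta$. Choose $u_j\in\{v_j,-v_j\}$ with $u_j\cdot g_1<0$, and write

$$p_j=(u_j\cdot g_1,\ u_j\cdot g_2)=r_j(-\sin\theta_j,\ \cos\theta_j),\qquad\theta_j\in(0,\pi).$$

Thus $u_j\cdot z(\theta)=r_j\sin(\theta-\theta_j)$. Since $r_j$ is the length of a planar standard Gaussian vector, $\mathbb E\,r_j^{-1}\lesssim1$. The identity $\sigma(t)=t+\sigma(-t)$ gives

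$$F(y)=\nabla F(g_1)\cdot y+\sum_{j=0}^ma_j\sigma(u_j\cdot y).\tag{3.2}$$

Let $\mathcal D_l$ be the partition of $[0,\pi]$ into $2^l$ equal intervals. We write $j\in I$ when $\theta_j\in I$. For $I=[\theta_-,\theta_+]\in\mathcal D_l$, almost surely

$$J_I:=\nabla F(z(\theta_+))-\nabla F(z(\theta_-))=\sum_{j\in I}a_ju_j.$$

### 3.2 The multilevel estimator

We fit a single neuron to each interval. Draw $\vartheta$ uniformly from $[0,1]$. For $I\in\mathcal D_l$, let $s_I=1$ if $J_I\cdot z'(\theta_-)\ge2^{-l}\vartheta$, and $s_I=-1$ otherwise. The random threshold only serves to make this test stable. With $I^-,I^+$ denoting the two halves of $I$, define

$$\phi_I(y)=s_I\,\sigma(s_IJ_I\cdot y),\qquad\Delta_I=\phi_{I^-}+\phi_{I^+}-\phi_I.$$

**Definition 3.2.** Given an integer $N\ge1$, let $L=\lceil\log_2(8mN)\rceil$ and $n=NL$. Draw independent uniform intervals $I_{l,k}\in\mathcal D_l$. The *ideal estimator* is

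$$\hat F(y)=\nabla F(g_1)\cdot y+\sum_{I\in\mathcal D_2}\phi_I(y)+\sum_{l=2}^{L-1}\frac{2^l}{N}\sum_{k=1}^N\Delta_{I_{l,k}}(y).\tag{3.3}$$

This formula uses at most $3n$ intervals. It needs $\nabla F$ at no more than $3n$ points, which we call nodes. The algorithm computes these gradients as follows, with $\delta=1/(300nm)$ and $R=dn^2/c$ for a small absolute constant $c$.

1. Estimate each coordinate $\bar w_i$ by $(f(Re_i)-f(-Re_i))/R$, using the oracle.
2. At a node with $t>0$, take forward differences of step $\delta$ in each coordinate, evaluating $F$ through (3.1).
3. At a node with $t<0$, use $\nabla F(z)=(\bar w,0)-\nabla F(-z)$ together with steps 1 and 2.

Let $\tilde F$ be (3.3) formed from the computed gradients. The output is the network $\hat f(x)=\tilde F(\bar x)$.

## 4. Main results

**Theorem 4.1 (Extraction).** *There is an absolute constant $c>0$ with the following property. Let $f\in\mathcal N_m$ be given by an $\eta$-oracle with*

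$$\eta\le c\,m^{-2}(dn)^{-3}.$$

*The algorithm makes $O(dn)$ nonadaptive queries, uses $O(d^2n)$ operations, and returns a network $\hat f$ of width $O(n)$. With probability at least $0.9$, all queries have norm $O(dn^2)$, the path norm of $\hat f$ is $O(L)$, and*

$$\|\hat f-f\|\lesssim L\sqrt{d/n}.\tag{4.1}$$

*Moreover, for each fixed distribution $\mu$ on $\mathbb R^d$, with probability at least $0.9$,*

$$\mathbb E_\mu|\hat f-f|^2\lesssim\frac{L^2}{n}\,\mathbb E_\mu|\bar x|^2.\tag{4.2}$$

The width enters the cost only through $L$. For uniform error $\varepsilon$ we take $N\asymp d\varepsilon^{-2}\log(md/\varepsilon)$, which gives $O(d^2\varepsilon^{-2}\log^2(md/\varepsilon))$ queries. Each answer needs $2\log_2m+O(\log(d\varepsilon^{-1}\log m))$ bits.

Up to the factor $L^2$, the bound (4.2) is the rate obtained by sampling the neurons with full knowledge of the weights [3, 11]. The algorithm does not need to know $\mu$. Taking the pointwise median of independent runs makes the failure probability exponentially small.

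### 4.1 The precision threshold

The factor $m^{-2}$ cannot be improved, even by adaptive algorithms with unlimited computation.

**Theorem 4.2 (Necessary precision).** *There is an absolute constant $c>0$ with the following property. Let $0<\eta\le1$ and*

$$1\le T\le c\min\left\{\frac{(\eta m^2)^{1/16}}{d\ln m},\ e^{d/8}\right\}.$$

*No randomized algorithm with $T$ adaptive queries achieves $\|\hat f-f\|\le c/(\sqrt d\ln m)$ with probability $2/3$ for every $f\in\mathcal N_m$ and every $\eta$-oracle. The same holds if the errors are independent Gaussians of standard deviation $\eta|\bar x|$.*

The two theorems together give a sharp transition.

**Corollary 4.3.** *Let $m\to\infty$ with $\ln m\le d\le m^{o(1)}$, let $\varepsilon=c/(\sqrt d\ln m)$, and let $\eta=m^{-\alpha}$ for a fixed $\alpha>0$. If $\alpha>2$, uniform error $\varepsilon$ is attainable in time $\operatorname{poly}(d)$. If $\alpha<2$, it requires $m^{\Omega(1)}$ queries.*

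The transition is the same for absolute errors, provided that queries are confined to a ball of radius $m^{o(1)}$ large enough for Theorem 4.1. On such a ball the two error models differ by a factor $m^{o(1)}$.

### 4.2 Extension to distribution-free learning

Suppose now that the learner can also sample from an unknown distribution $\mu$ on the unit ball, and only needs $\mathbb E_\mu|\hat f-f|^2\le\varepsilon^2$. Polynomially many labels of low precision then contain enough information, whatever the width. Theorem 4.1 solves this problem efficiently at high precision. At low precision there is a computational obstruction.

**Assumption 4.4 (Learning with errors [20]).** Let $q$ be the power of two in $[\lambda^5,2\lambda^5)$. Let $A$ be a uniform matrix over $\mathbb Z_q$ with $\lambda$ columns and polynomially many rows. Let $s\in\mathbb Z_q^\lambda$ be uniform, and let $e$ have independent rounded Gaussian entries of standard deviation $\lambda$. No randomized polynomial-time algorithm distinguishes $(A,As+e)$ from uniform with constant advantage.

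**Theorem 4.5.** *Fix $0<\alpha<1/2$. Under Assumption 4.4, no algorithm learns $\mathcal N_m$ in the above sense, with probability $2/3$ and an efficiently evaluable hypothesis, from samples and an $m^{-\alpha}$-oracle in time $\operatorname{poly}(d,\log m,1/\varepsilon)$.*

The proof is given in Appendix C.

## 5. Proofs

### 5.1 Bounding the local errors

Let $F_I(y)=\sum_{j\in I}a_j\sigma(u_j\cdot y)$ and $e_I=\|\phi_I-F_I\|_\infty$. The argument rests on one cancellation. Two neurons at a small angle $\psi$ share an interval of length $h$ with probability $O(h/\psi)$, while the error from merging them is $O(\psi)$. The product does not depend on $\psi$, so no separation assumption is needed.

Define

$$\rho_{ij}=|u_j-u_i|+|p_j-p_i|/r_i.$$

**Lemma 5.1.** *For all $i,j$ and $0<h\le\pi/4$, we have $\mathbb E[\rho_{ij}\mathbf 1\{|\theta_i-\theta_j|\le h\}]\lesssim h$.*

*Proof.* The statement does not depend on the sign of $v_j$. So we may write $v_j=v_i\cos\psi+v^\perp\sin\psi$, where $0\le\psi\le\pi/2$ and $v^\perp$ is a unit vector orthogonal to $v_i$. If $\psi=0$, then $\rho_{ij}=0$. Assume $\psi>0$.

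Under the map $v\mapsto(v\cdot g_1,v\cdot g_2)$, the images of $v_i$ and $v^\perp$ are independent planar Gaussians. Rotate the plane so that they become $(r,0)$ and $q=(q_1,q_2)$. Then $r=r_i$, and $q$ is a standard Gaussian independent of $r$. The image of $v_j$ is

$$(r\cos\psi+q_1\sin\psi,\ q_2\sin\psi).$$

On the event in question, the angle between $p_i$ and $p_j$ is at most $h$. Since $\tan h\le2h$,

$$|q_2|\le2h(r+|q_1|)/\sin\psi.\tag{5.1}$$

We claim that on this event

$$\rho_{ij}\le4\sin\psi\,(1+|q|/r).\tag{5.2}$$

If $r\cos\psi+q_1\sin\psi>0$, then $(u_i,u_j)=\pm(v_i,v_j)$. Using $1-\cos\psi\le\sin\psi$, we get $|u_j-u_i|\le2\sin\psi$ and $|p_j-p_i|\le(r+|q|)\sin\psi$. This gives (5.2).

Otherwise $r\cos\psi\le|q_1|\sin\psi$ and $|p_j|\le|q|\sin\psi$. Hence $1\le\cos\psi+\sin\psi\le\sin\psi\,(1+|q|/r)$ and $\rho_{ij}\le3+|q|\sin\psi/r$. This also gives (5.2).

Now integrate (5.2) over the values of $q_2$ allowed by (5.1). The Gaussian density stays bounded after multiplication by $1+|q_2|$, and the factors $\sin\psi$ cancel. The expectation is therefore at most a constant times

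$$h\,\mathbb E\big[(r+|q_1|)\big(1+(1+|q_1|)/r\big)\big]\lesssim h.\qquad\square$$

**Proposition 5.2.** *For every $l\ge2$, we have $\mathbb E\sum_{I\in\mathcal D_l}e_I^2\lesssim2^{-l}$.*

*Proof.* If $I$ contains no $\theta_j$, then $e_I=0$. Otherwise fix $i\in I$ and put $a=\sum_{j\in I}a_j$. Both $|J_I-au_i|$ and $\|F_I-a\sigma(u_i\cdot{})\|_\infty$ are at most $\sum_{j\in I}|a_j||u_j-u_i|$. The function $s_I\sigma(s_Iau_i\cdot y)$ equals $a\sigma(u_i\cdot y)$ if $s_Ia\ge0$, and differs from it by $|a||u_i\cdot y|$ otherwise. Thus

$$e_I\le2\sum_{j\in I}|a_j||u_j-u_i|+|a|\,\mathbf 1\{s_Ia<0\}.$$

Let $\nu_j=u_j\cdot z'(\theta_-)=r_j\cos(\theta_--\theta_j)$. Then $\nu_i\ge r_i/\sqrt2$ and $|\nu_j-\nu_i|\le|p_j-p_i|$. Also

$$J_I\cdot z'(\theta_-)=a\nu_i+\sum_{j\in I}a_j(\nu_j-\nu_i).$$

If $s_Ia<0$, the definition of $s_I$ forces $|a|\nu_i\le\sum_{j\in I}|a_j||\nu_j-\nu_i|+2^{-l}$. Consequently, for every $i\in I$,

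$$e_I\le2\sum_{j\in I}|a_j|\rho_{ij}+2^{1-l}/r_i.$$

We also have the trivial bound $e_I\le2\sum_{i\in I}|a_i|$. Therefore

$$e_I^2\le2\sum_{i\in I}|a_i|\,e_I\le4\sum_{i,j\in I}|a_i||a_j|\rho_{ij}+2^{2-l}\sum_{i\in I}|a_i|/r_i.$$

Sum over $I$, and apply Lemma 5.1 with $h=\pi2^{-l}$. $\square$

### 5.2 Proof of the upper bound

We need a standard estimate, whose proof is recalled in Appendix A.

**Lemma 5.3.** *Let $X_1,\dots,X_k$ be bias-free networks on $\mathbb R^{d+1}$ with at most three neurons each, and let $\epsilon_i$ be independent random signs. Then*

$$\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|_\infty\lesssim\Big(d\sum_i\|X_i\|_\infty^2\Big)^{1/2}.$$

**Proposition 5.4.** *The ideal estimator has expected path norm $O(L)$, and*

$$\mathbb E\|\hat F-F\|_\infty\lesssim\sqrt{dL/N},\qquad\sup_{y\in\mathbb S^d}\mathbb E|\hat F(y)-F(y)|^2\lesssim L/N.$$

*Proof.* Condition on $g_1,g_2,\vartheta$. The conditional mean of (3.3) telescopes to

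$$\bar F(y)=\nabla F(g_1)\cdot y+\sum_{I\in\mathcal D_L}\phi_I(y).$$

At most $m+1$ intervals of $\mathcal D_L$ have $e_I\ne0$. By (3.2), the Cauchy–Schwarz inequality and Proposition 5.2,

$$\mathbb E\|\bar F-F\|_\infty^2\le(m+1)\,\mathbb E\sum_{I\in\mathcal D_L}e_I^2\lesssim m2^{-L}\le1/N.$$

Since $F_I=F_{I^-}+F_{I^+}$, we have $\|\Delta_I\|_\infty\le e_I+e_{I^-}+e_{I^+}$. Hence the conditionally independent terms $X_{l,k}=2^l\Delta_{I_{l,k}}/N$ satisfy

$$\mathbb E\sum_{l,k}\|X_{l,k}\|_\infty^2=\sum_{l=2}^{L-1}\frac{2^l}N\,\mathbb E\sum_{I\in\mathcal D_l}\|\Delta_I\|_\infty^2\lesssim\frac LN.$$

This bounds the variance at each $y$. Symmetrization and Lemma 5.3 give the uniform estimate.

Finally, $\Delta_I$ has path norm at most $2\sum_{j\in I}|a_j|$, so each level contributes at most $4$ in expectation. The first two terms of (3.3) contribute $O(1)$, where the linear term is written with two neurons. $\square$

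*Proof of Theorem 4.1.* The counts of queries, operations and neurons are immediate. It remains to compare $\tilde F$ with $\hat F$. Each node is a standard Gaussian vector, so each of the following events has probability at least $0.99$:

1. $|g_1|+|g_2|\lesssim\sqrt d$;
2. $|v_j\cdot z|>\delta$ for every node $z$ and every $j\ge1$;
3. $|t|\ge1/(300n)$ for every node $(x,t)$;
4. no sampled interval $I_{l,k}$ with $2^l>200N$ contains $\theta_0$.

Assume that all four hold. Events 1 and 3 give the bound on the norms of the queries. By event 2, no finite difference crosses a breakpoint. Thus step 2 of the algorithm has Euclidean error $O(\eta d/\delta)=O(\eta dnm)$.

Step 1 has error at most $2/R+3\eta$ in each coordinate, hence Euclidean error $O(c/(\sqrt d\,n^2))$. This error cancels in the computed jump $\tilde J_I$ unless $t$ changes sign on $I$, that is, unless $\theta_0\in I$. For the intervals in use, event 4 allows this only when $2^l\le400N$. So every interval $I\in\mathcal D_l$ in use satisfies

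$$2^l|\tilde J_I-J_I|\lesssim2^L\eta dnm+\frac{cN}{\sqrt d\,n^2}\lesssim\frac c{\sqrt d\,n}.\tag{5.3}$$

The computed sign can therefore differ from $s_I$ only if $|2^lJ_I\cdot z'(\theta_-)-\vartheta|\lesssim c/n$. This condition does not involve the oracle, and $\vartheta$ is independent of the other random choices. By a union bound, all signs agree except with probability $O(c)\le0.01$.

When the signs agree, each computed neuron differs from $\phi_I$ by at most $|\tilde J_I-J_I|$. Summing (5.3) with the weights in (3.3), and adding the error in the linear term, gives $\|\tilde F-\hat F\|_\infty\lesssim L/n$. The same bound holds for the difference of the path norms. Proposition 5.4 and Markov's inequality now prove (4.1), (4.2) and the bound on the path norm. $\square$

### 5.3 Proof of the lower bound

We hide a bump in a small spherical cap, and represent it by sampling about $m$ neurons. The sampling error is of order $m^{-1/2}$, which can be far larger than $\eta$, so it might reveal the bump. We cover it with a narrower random network, whose fluctuations are larger. The following inequality shows that this cover works down to the level $m^{-2}$. Its proof is in Appendix B.

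**Lemma 5.5.** *If $P(v)=\sum_{i=1}^T\gamma_i|v\cdot z_i|$ with $z_i\in\mathbb S^d$, then $\|P\|_\infty^3\lesssim d\,T^{12}\|\gamma\|_1\|P\|_2^2$.*

*Proof of Theorem 4.2.* Suppose that such an algorithm exists. We will choose a small absolute constant $c_1$, and then $c$ small in terms of $c_1$. Implied constants depend on neither. By assumption,

$$m^2\ge\eta m^2\ge(Td\ln m/c)^{16}.\tag{5.4}$$

We answer queries with independent Gaussian errors of standard deviation $\eta_0|\bar x|$, where $\eta_0=\eta/(2\sqrt{\ln m})$. With probability $0.99$, these are valid answers of an $\eta$-oracle. For the last sentence of the theorem, take $\eta_0=\eta$ instead. We identify a query $x$ with $z=\bar x/|\bar x|$, and divide the answer by $|\bar x|$.

*Step 1: a bump.* Let $u\in\mathbb S^d$ and $\omega^2=8\ln m$. Let $\chi$ be the length of a standard Gaussian vector in $\mathbb R^{d+1}$, and set

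$$a(v)=(d+1)^{-1/2}\,\mathbb E[\chi\cos(\omega\chi\,u\cdot v)].$$

Then $|a|\le1$. For $v$ uniform on $\mathbb S^d$ and $Z$ standard normal, Gaussian integration gives

$$\Phi(z):=\mathbb E_v\big[a(v)|v\cdot z|\big]=\frac{e^{-\omega^2(1-(u\cdot z)^2)/2}}{\sqrt{d+1}}\,\mathbb E\big[|Z|\cos(\omega(u\cdot z)Z)\big].$$

Integration by parts shows that $\mathbb E[|Z|\cos\omega Z]=-\sqrt{2/\pi}\,\omega^{-2}+O(\omega^{-3})$. Hence

$$|\Phi(u)|\gtrsim\frac1{\sqrt d\ln m},\qquad|\Phi(z)|\le m^{-3}\quad\text{if }|u\cdot z|\le\tfrac12.\tag{5.5}$$

*Step 2: two networks.* Let $\mathcal P$ consist of the functions in Lemma 5.5 with $|\gamma|=1$. Discretizing the parameters gives an $m^{-6}$-net $\mathcal P_0\subset\mathcal P$ for $\|\cdot\|_\infty$ with at most $e^\Lambda/4$ elements, where $\Lambda\asymp Td\ln m$. Put $M=\lfloor m/4\rfloor$ and $k=\lfloor c_1m/\Lambda\rfloor$. By (5.4), $m^{7/8}\le k\le M$.

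By Bernstein's inequality and a union bound, we can fix $v_1',\dots,v_k'\in\mathbb S^d$ such that $\|P\|_{(k)}^2:=k^{-1}\sum_jP(v_j')^2$ satisfies

$$\|P\|_2^2\lesssim\|P\|_{(k)}^2+\frac\Lambda k\|P\|_\infty^2\qquad(P\in\mathcal P_0).\tag{5.6}$$

With independent standard normal $\xi_j$, define

$$G_0(z)=\frac1{8k}\sum_{j=1}^k\xi_j|v_j'\cdot z|.$$

Run the algorithm on $G_0$. For an independent uniform $u$, some query has $|u\cdot z|>1/2$ with probability at most $2Te^{-d/8}\le2c$. We can therefore fix $u$, with positive last coordinate, for which this probability is at most $0.01$.

Again by Bernstein's inequality, we can fix $v_1,\dots,v_M\in\mathbb S^d$ such that $X(P):=M^{-1}\sum_ja(v_j)P(v_j)-\mathbb E_v[aP]$ satisfies

$$X(P)^2\lesssim\frac\Lambda m\Big(\|P\|_2^2+\frac\Lambda k\|P\|_\infty^2\Big)\qquad(P\in\mathcal P_0).\tag{5.7}$$

Define

$$S(z)=\frac1{4M}\sum_{j=1}^Ma(v_j)|v_j\cdot z|,\qquad G_1=G_0+S.$$

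Each absolute value is a sum of two neurons. So with probability $0.99$, both $G_0(\bar x)$ and $G_1(\bar x)$ belong to $\mathcal N_m$.

Applying (5.7) to a net point near $v\mapsto|v\cdot u|$ gives $|4S(u)-\Phi(u)|\lesssim\sqrt{\Lambda/m}$. By (5.4) and (5.5), $|S(u)|\gtrsim1/(\sqrt d\ln m)$. Since $G_0(u)$ has variance at most $1/k$, we have $|G_0(u)|<|S(u)|/4$ with probability $0.99$.

*Step 3: the cover.* By Lemma 5.5, $\|P\|_\infty^3\le K\|P\|_2^2$ on $\mathcal P$, with $K\asymp dT^{25/2}$. Young's inequality gives, for any $\beta>0$,

$$\frac\Lambda k\|P\|_\infty^2\le\beta\|P\|_2^2+\beta^{-2}K^2(\Lambda/k)^3.$$

Take $\beta$ to be a small absolute constant, so that the first term is absorbed in (5.6). Then (5.7) becomes

$$X(P)^2\lesssim\frac{\Lambda k}m\left(\frac{\|P\|_{(k)}^2}k+\frac{K^2\Lambda^3}{k^4}\right).\tag{5.8}$$

The right side is at least of order $m^{-4}$, so (5.8) extends from the net to all of $\mathcal P$. Moreover $\Lambda k/m\le c_1$, and by (5.4),

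$$K^2\Lambda^3k^{-4}=O\big(c_1^{-4}T^{32}d^9(\ln m)^7m^{-4}\big)\le\eta_0^2.$$

Now let $z_1,\dots,z_T$ be any points with $|u\cdot z_i|\le1/2$. At these points, the answers for $G_0$ and $G_1$ are Gaussian vectors with a common covariance $\Sigma$. Their means are $0$ and $\mathbf s=(S(z_i))_i$. For a unit vector $\gamma$ and the corresponding $P$,

$$\gamma^\top\Sigma\gamma=\frac{\|P\|_{(k)}^2}{64k}+\eta_0^2,\qquad4\,\gamma\cdot\mathbf s=X(P)+\sum_i\gamma_i\Phi(z_i).$$

By (5.5), (5.8) and $Tm^{-6}\le c_1\eta_0^2$, we conclude that

$$\mathbf s^\top\Sigma^{-1}\mathbf s=\sup_{|\gamma|=1}\frac{(\gamma\cdot\mathbf s)^2}{\gamma^\top\Sigma\gamma}\lesssim c_1.\tag{5.9}$$

*Step 4: adaptive queries.* Condition on the random choices of the algorithm, and stop it before any query with $|u\cdot z|>1/2$. Given the past, the next answer is Gaussian under both targets, with the same variance. The standardized differences of the conditional means are the entries of $\Gamma^{-1}\mathbf s$, where $\Sigma=\Gamma\Gamma^\top$ is the Cholesky factorization at the queries actually made.

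By the chain rule and (5.9), the relative entropy between the two transcripts is $\frac12\mathbb E[\mathbf s^\top\Sigma^{-1}\mathbf s]\lesssim c_1$. By Pinsker's inequality, their total variation distance is at most $0.01$.

Let $x$ satisfy $\bar x/|\bar x|=u$. Consider the event that the algorithm is not stopped and $|\hat f(x)|/|\bar x|<|S(u)|/2$. For small $c$, the promised accuracy is below $|S(u)|/4$. So this event has probability at least $2/3-0.04$ under $G_0$, and at most $1/3+0.03$ under $G_1$. This is a contradiction. $\square$

## 6. Conclusion

We have shown that the cost of extracting a two-layer ReLU network is governed by its path norm, with only a logarithmic dependence on its width. The width instead determines the precision that is required, and for uniform accuracy the critical precision is $2\log_2m$ bits.

Some questions remain. For distribution-free learning, our results place the critical number of bits between $\frac12\log_2m$ and $2\log_2m$, but do not identify the constant. The exponent $1/16$ in Theorem 4.2 has not been optimized. Finally, the algorithm relies on the breakpoints of the activation function, and it does not apply to smooth activations.

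## Appendix A. Proof of Lemma 5.3

Consider the class of functions $i\mapsto X_i(y)$, indexed by $y\in\mathbb S^d$. Its envelope is $i\mapsto\|X_i\|_\infty$.

Fix $p\ge d+1$ indices and a threshold for each. Whether $X_i(y)$ exceeds its threshold is determined by the signs of $11$ affine functions of $y$: three for the neurons, and one for each of the eight activation patterns. Hence at most $(Cp/(d+1))^{d+1}$ patterns occur, and the class has VC-subgraph dimension $O(d)$.

By [22, Theorem 2.6.7], its Euclidean covering number at radius $\tau(\sum_i\|X_i\|_\infty^2)^{1/2}$ is at most $(C/\tau)^{Cd}$ for $0<\tau<1$. Dudley's entropy integral gives the claim. $\square$

## Appendix B. Proof of Lemma 5.5

Merging parallel vectors does not increase $T$ or $\|\gamma\|_1$, so we assume that no two $z_i$ are parallel. Let $g_1,g_2$ be independent standard Gaussian vectors, and put $y_i=z_i/(g_1\cdot z_i)$ and $\tau_i=g_2\cdot y_i$. Consider the conditions

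$$\max_i|y_i|\le4T,\qquad|\tau_i-\tau_j|\ge\frac{|y_i-y_j|}{4T^2}\ \text{ for all }i,j,$$

$$\sum_i|\tau_i|\le40T^2,\qquad\sum_i|\gamma_i|\,|(g_1\cdot z_i,\ g_2\cdot z_i)|\le15\|\gamma\|_1.$$

Since $\mathbb P(|Z|\le t)\le0.8t$, the first two fail with probability at most $0.2$ and $0.1$. By Markov's inequality, the third (given the first) and the fourth each fail with probability at most $0.1$. So all four hold with probability at least $1/2$. Assume that they do.

Choose $v_*\in\mathbb S^d$ with $|P(v_*)|=\|P\|_\infty$. Let $h$ be the piecewise linear interpolant of the values $h(\tau_i)=|v_*\cdot y_i|$, extended by constants. It is $4T^2$-Lipschitz, and so

$$h(\tau)=\beta_0+\sum_j\beta_j|\tau-\tau_j|.$$

Here $\beta_j$ is half the jump of the slope at $\tau_j$, so $|\beta_j|\le4T^2$. The constant $\beta_0$ is the average of the two limits at infinity, so $|\beta_0|\le4T$.

Evaluate this identity at $\tau_i$, multiply by $\gamma_i|g_1\cdot z_i|$, and sum over $i$. We obtain

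$$P(v_*)=\beta_0P(g_1)+\sum_j\beta_jP(g_2-\tau_jg_1).$$

Let $Q(\theta)=P(g_1\cos\theta+g_2\sin\theta)$. By homogeneity, $|P(g_2-\tau_jg_1)|\le(1+|\tau_j|)\max|Q|$. Therefore $\|P\|_\infty\lesssim T^4\max|Q|$.

By the fourth condition, both $\max|Q|$ and the Lipschitz constant of $Q$ are at most $15\|\gamma\|_1$. Thus

$$\int_0^{2\pi}Q^2\,d\theta\gtrsim\frac{(\max|Q|)^3}{\|\gamma\|_1}\gtrsim\frac{\|P\|_\infty^3}{T^{12}\|\gamma\|_1}.$$

This holds with probability at least $1/2$, while the left side has expectation $2\pi(d+1)\|P\|_2^2$. $\square$

## Appendix C. Proof of Theorem 4.5

We first convert positive definite functions into networks.

**Lemma C.1.** *Let $\xi$ be a random vector in $\mathbb R^d$, and let $B\ge Cd^3(1+\mathbb E|\xi|^2)$ for a large absolute constant $C$. Put $f_\infty(x)=B^{-1}e^{-|x|^2/2}\,\mathbb E\cos(\xi\cdot x)$. Then for every $m$ there is $f\in\mathcal N_m$ with $\|f-f_\infty\|\le4/\sqrt m$.*

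*Proof.* Fix $\xi$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. In polar coordinates,

$$e^{i\xi\cdot x-|x|^2/2}=\int_{\mathbb S^{d-1}}\psi_w(w\cdot x)\,dw,\qquad\psi_w(t)=\int_0^\infty e^{i\rho t}\rho^{d-1}\varphi(\rho w-\xi)\,d\rho.$$

Let $h_w(\rho)=\rho^{d+1}\varphi(\rho w-\xi)$ for $\rho>0$. Three integrations by parts give

$$|\psi_w''(b)|\lesssim(1+|b|)^{-3}\big(\|h_w\|_{L^1}+\|h_w'''\|_{L^1}\big).$$

Since $\psi_w$ and $\psi_w'$ vanish at infinity, $\psi_w(t)=\int\psi_w''(b)\sigma(t-b)\,db$. With $\zeta\sim N(\xi,I)$, Leibniz's rule bounds the path norm of this representation by

$$\iint(1+|b|)|\psi_w''(b)|\,db\,dw\lesssim\sum_{j=0}^3d^j\,\mathbb E\big[|\zeta|^{2-j}(1+|\zeta-\xi|)^{3-j}\big]\lesssim d^3(1+|\xi|^2).$$

Here we used $\mathbb E|\zeta|^{-1}\lesssim1$ for $d\ge2$. Taking real parts and averaging over $\xi$, we obtain $f_\infty=\int\sigma(v\cdot\bar x)\,d\pi(v)$ for a signed measure $\pi$ on $\mathbb S^d$ of total variation $\|\pi\|\le1$.

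As in [3, 11], draw $m$ neurons from $|\pi|/\|\pi\|$ and give them the weights $\pm\|\pi\|/m$. This network lies in $\mathcal N_m$. By symmetrization and contraction, its expected error is at most $\frac4m\mathbb E|\sum_j\epsilon_jv_j|\le4/\sqrt m$. $\square$

We use the following result of Micciancio and Peikert [17]. For some $k=\Theta(\lambda\log q)$, one can efficiently generate $A\in\mathbb Z_q^{k\times\lambda}$, within negligible statistical distance of uniform, together with a trapdoor. Except with negligible probability over this generation, the trapdoor efficiently recovers $s$ from $As+e$, for all $s$ and all $|e|\le q/(C\sqrt k)$.

Put $r=\lambda^{-2}$, and measure distances in the maximum norm modulo $1$. By rounding $qy$, the trapdoor recovers $s$ from any $y$ within distance $r$ of $As/q$. In particular, these neighborhoods are disjoint for distinct $s$.

*The target.* Generate matrices $A_{ib}$ for $1\le i,b\le\lambda$. Let $d=\lambda^2k$, and split $y\in\mathbb R^d$ into blocks $y_{ib}\in\mathbb R^k$. For an array $\mathbf s=(s_{ib})$ of vectors in $\mathbb Z_q^\lambda$, define

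$$\kappa(\mathbf s)=\mathbf 1\Big\{\sum_bs_{ib}\text{ is the same for all }i\Big\}\,\exp\Big(-\frac{\#\{(i,b):s_{ib}\ne0\}}\lambda\Big).$$

The first factor is the indicator of a subgroup. The second is the product of the functions $e^{-1/\lambda}+(1-e^{-1/\lambda})\mathbf 1\{s_{ib}=0\}$. Hence $\kappa$ is positive definite.

Let $\tau_0$ be the $1$-periodic extension of the cubic B-spline with support $[-r,r]$ and $\tau_0(0)=1$. Its Fourier coefficients are nonnegative, and $|\tau_0''|\lesssim r^{-2}$. Let $\tau$ be the product of $\tau_0$ over $k$ coordinates, and set

$$\Psi(y)=\sum_{\mathbf s}\kappa(\mathbf s)\prod_{i,b}\tau(y_{ib}-A_{ib}s_{ib}/q).$$

At each $y$, at most one term is nonzero. The Fourier coefficients of $\Psi$ are nonnegative, $\Psi(0)=1$, and $-\Delta\Psi(0)\lesssim d/r^2$. Thus $\Psi(d\,x)=\mathbb E\cos(\xi\cdot x)$ for a random vector with $\mathbb E|\xi|^2\lesssim d^3/r^2$.

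Apply Lemma C.1 with $B=\operatorname{poly}(\lambda)$ and $m=2^\lambda$. This gives the target $f\in\mathcal N_m$.

*The distribution.* Draw a uniform tag $\beta\in\{1,\dots,\lambda\}^\lambda$, and set all blocks other than the $(i,\beta_i)$ to zero. Then toss a fair coin.

- On heads, put $y_{i\beta_i}=(A_{i\beta_i}s+e_i)/q\bmod1$, with a common uniform $s$ and errors as in Assumption 4.4.
- On tails, fill these blocks with independent uniform elements of $\mathbb Z_q^k/q$.

Let $\mu$ be the law of $x=y/d$, which lies in the unit ball.

On heads, all errors are at most $\lambda^{3/2}$ with probability $1-o(1)$. Then $\Psi(y)\ge e^{-1}(1-O(k/\lambda^2))$, so $f_\infty(x)\ge0.2/B$. On tails, $f_\infty(x)=0$ except with probability at most $q^\lambda(3r)^k=o(1)$. Hence, if $\varepsilon=0.001/B$, thresholding a successful hypothesis at $0.1/B$ predicts the coin with probability at least $0.99$.

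*The oracle.* Call a block of $y=d\,x$ active if its distance from $0$ is at least $r$. If the term $\mathbf s$ of $\Psi(y)$ is nonzero, the active blocks are exactly those with $s_{ib}\ne0$.

When at least $\lambda^2/2$ blocks are active, $\Psi(y)\le e^{-\lambda/2}$, and the oracle answers $0$. Otherwise it returns $f_\infty(x)$ to $\lambda$ binary places. Its error relative to $f$ is $O(2^{-\lambda/2})|\bar x|$, so it is an $m^{-\alpha}$-oracle for large $\lambda$.

*The reduction.* We are given an instance $(A^*,y^*)$ of Assumption 4.4 with $\lambda k$ rows. Draw a uniform tag $\beta^*$, and plant the $\lambda$ row blocks of $A^*$ as the matrices $A_{i\beta_i^*}$. Generate all other matrices with trapdoors. Sampling from $\mu$ needs no trapdoor.

Consider a query with fewer than $\lambda^2/2$ active blocks. If all planted blocks are active, abort. Otherwise some planted block $(i,\beta_i^*)$ is inactive, and we proceed as follows.

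1. Set $s_{i\beta_i^*}=0$, and decode all unplanted blocks with their trapdoors.
2. Compute the common sum from row $i$, and use it to determine the remaining planted entries of $\mathbf s$.
3. Evaluate the term $\mathbf s$ of $\Psi(y)$, or take the value $0$ if a decoding failed.

If $\Psi(y)\ne0$, this finds its unique nonzero term. If $\Psi(y)=0$, every term vanishes. So the simulation is correct unless it aborts.

Up to negligible statistical distance, we may suppose that the planted matrices were generated like the others. With the true oracle, $\beta^*$ is then independent of the matrices and of everything the learner sees. Suppose a query has $n_i$ active blocks in row $i$, with $\sum_in_i<\lambda^2/2$. By the inequality of arithmetic and geometric means, it causes an abort with probability $\prod_i(n_i/\lambda)\le2^{-\lambda}$. So aborts are negligible over polynomially many queries.

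Finally, place $y^*/q$ in the planted blocks, put zeros elsewhere, and divide by $d$. If the instance is of either type with probability $1/2$, this point is a fresh sample from $\mu$, and its coin is the type of the instance. The hypothesis identifies the type with probability at least $\frac23\cdot0.99-o(1)>0.6$. Since $d$, $\log m$ and $1/\varepsilon$ are polynomial in $\lambda$, this contradicts Assumption 4.4. $\square$

## References

[1] D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *J. ACM*, 2005.

[2] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 1995.

[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[4] J. Berner, P. Grohs and F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. arXiv:2205.13531.

[5] N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.

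[6] S. Chen, A. Gollakota, A. R. Klivans and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258.

[7] S. Chen, A. R. Klivans and R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.

[8] A. Daniely and E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. arXiv:2105.09673.

[9] I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[10] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.

[11] W. E, C. Ma and L. Wu. A priori estimates of the population risk for two-layer neural networks. arXiv:1810.06397.

[12] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

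[13] S. Goel, V. Kanade, A. Klivans and J. Thaler. Reliably learning the ReLU in polynomial time. arXiv:1611.10258.

[14] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[15] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.

[16] S. Li, I. Zadik and M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.

[17] D. Micciancio and C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.

[18] S. Milli, L. Schmidt, A. D. Dragan and M. Hardt. Model reconstruction from model explanations. *Conference on Fairness, Accountability, and Transparency*, 2019.

[19] C. Peikert. Public-key cryptosystems from the worst-case shortest vector problem. *STOC*, 2009.

[20] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

[21] A. Rosen and G. Segev. Chosen-ciphertext security via correlated products. *TCC*, 2009.

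[22] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[23] F. Voigtlaender. $L^p$ sampling numbers for the Fourier-analytic Barron space. arXiv:2208.07605.
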